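# Domain Generalization from Flatness Alone: A Sharp Power Law, and How Dense Averaging Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of SWAD bounds the error on an unseen domain by the robust empirical risk, a domain discrepancy, and a term that grows with the number of parameters. We ask what the robust risk guarantees by itself when domains are sampled independently. Consider linear classifiers with weights in a ball of radius $R$, perturbation radius $\gamma<R$, and $\kappa=R^2/\gamma^2$ not an integer. We prove that a solution with robust risk $\eta$ on $I$ training domains has worst-case error $\Theta_\kappa(\eta^{1/\lceil\kappa\rceil}+\ln I/I)$ on unseen domains. We also determine the worst-case order of the fraction of domains that exceed each error level. The upper bounds have no discrepancy term, no dimension and no feature norm. The lower bounds hold for every exact minimizer of the robust risk. Finally, if domains are added one at a time and all intermediate minimizers are averaged, the expected error falls to $O_\kappa(\eta\ln(1/\eta)+\ln I/I)$. Dense averaging can therefore be polynomially better than solving robust risk minimization exactly.

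## 1 Introduction

A model trained on a few domains is often deployed on others. Cha et al. [1] approached this domain generalization (DG) problem through flatness. They bounded the target error in terms of the *robust risk*, the largest training loss under a weight perturbation of norm at most $\gamma$ [2, 3]. They then proposed SWAD, a dense form of weight averaging [4], as a heuristic for robust risk minimization (RRM).

Ramé et al. [5] objected to this account. Flatness does not act on the discrepancy term, which can make the bound vacuous on its own. Also, averaging generalizes better out of domain than optimizing the robust risk directly, which is surprising if it only approximates RRM. The later sharpness bound of Zou et al. [6] still contains a distance between source and target.

When domains are sampled independently [7], no discrepancy is needed. Dwork et al. [8, 9] control the required number of domains by the domain shattering dimension, but for unrestricted linear classification this is at least the number of parameters. Margin bounds [10] are dimension-free, but a margin amounts to giving each sample its own perturbation. The robust risk uses *one perturbation for all samples of all domains*, and it can be far smaller than the margin loss. For general convex losses, even a perfectly flat minimizer can have constant test loss [11].

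These results leave the following question, which we have not found in the literature.

> With no assumption on discrepancy or dimension, how much does a small robust risk say about unseen domains? Does averaging flat solutions say more?

**Table 1: Comparison of guarantees for linear classifiers.** Here $\eta$ is the robust risk, $d$ the dimension, and $n$ the sample size per domain. The number of classes and the non-integer $\kappa$ are fixed.

| | Quantity | Bound |
|---|---|---|
| Cha et al. [1] | target error | $\eta+\text{discrepancy}+\tilde O(\sqrt{d/(nI)})$ |
| Dwork et al. [8] | fraction of bad domains | $\tilde O(d/I)$ |
| RRM (Theorems 1, 2) | mean target error | $\Theta(\eta^{1/\lceil\kappa\rceil}+\ln I/I)$ |
| Dense average (Theorem 3) | mean target error | $O(\eta\ln(1/\eta)+\ln I/I)$ |

**Contribution.** We show that for linear classifiers the robust risk alone controls the error on unseen domains, and we find the exact law. Its exponent is a staircase function of $R/\gamma$. We then show that dense averaging restores exponent one, up to a logarithm, for every bounded quasi-convex loss.

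## 2 The Exact Relationship between Flatness and Domain Generalization

An *environment* is a distribution over domains. Training domains $\mathcal D_1,\dots,\mathcal D_I$ and a target $\mathcal T$ are drawn independently from it. The dataset $S_i$ consists of $n$ independent samples from $\mathcal D_i$, and $L_i(\theta)\in[0,1]$ is the average loss of $\theta$ on $S_i$. The parameter set $\Theta$ lies in a Euclidean ball of radius $R$, for example around pretrained weights. As in [1], the robust risk is

$$\hat{\mathcal E}^\gamma(\theta)=\sup_{\|\Delta\|\le\gamma}\frac1I\sum_{i=1}^I L_i(\theta+\Delta).$$

Throughout, $\kappa=R^2/\gamma^2>1$, $C$ denotes absolute constants, and all quantities are assumed measurable.

Let $\mathcal E_{\mathcal T}$ be the population loss on $\mathcal T$, and let $L$ be the average loss on $n$ fresh samples from $\mathcal T$. We study the mean and the tail of the target error:

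$$\mathcal E(\theta)=\mathbb E L(\theta)=\mathbb E\,\mathcal E_{\mathcal T}(\theta),\qquad \pi(\theta,\tau)=\mathbb P(L(\theta)\ge\tau).$$

A *linear model* has $K\ge2$ class scores that are affine in $\theta$. It is evaluated by the 0–1 loss, with ties counted as errors. Each sample thus has $K-1$ affine *margins*, and it is misclassified when one of them is at most zero. Linear probes and linearized networks are examples.

By Chebyshev's inequality, a binomial variable with mean at least 8 reaches half its mean with probability at least $1/2$. So for the 0–1 loss, $\pi$ also controls population errors:

$$\mathbb P(\mathcal E_{\mathcal T}(\theta)\ge2\tau)\le2\pi(\theta,\tau)\qquad\text{if } n\ge4/\tau.\tag{1}$$

Finally, let $\psi(x)=x\ln(e/x)$ on $[0,1]$ and $\psi(x)=1$ for $x>1$. This function is nondecreasing and concave, with $\psi(0)=0$.

**Theorem 1.** *Consider any linear model, environment and $n$. Let $t>\kappa$ be an integer and let $g=\kappa^{-1/2}-t^{-1/2}$. With probability at least $1-\delta$, all $\theta\in\Theta$ and $\tau\in(0,1]$ satisfy*

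$$\pi(\theta,\tau)\le\frac C{g^4}\left[\psi\!\left(\Big(\frac{4K}\tau\Big)^t\hat{\mathcal E}^\gamma(\theta)+\frac1I\right)+\frac{\ln(K/(\tau\delta))}I\right],\tag{2}$$

$$\mathcal E(\theta)\le\frac C{g^4}\left[K\,\hat{\mathcal E}^\gamma(\theta)^{1/t}+\frac{\ln(KI/\delta)}I\right].\tag{3}$$

The proof is in Appendix A.2. After a conditioning step, overfitted solutions for different training sets are nearly orthogonal around a common center. An average of $t$ of them is therefore within about $R/\sqrt t$ of the center, which is an allowed perturbation once $t>\kappa$. If such a solution errs on a $\tau$ fraction of a domain, then $t$ independent ones err together on roughly a $\tau^t$ fraction or more. By linearity, their average errs there too.

The averaging step is a form of Maurey's argument [13]. The conditioning step is an elementary relative of low-entropy measure decompositions [14].

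The next theorem shows that the exponent is real, even when RRM is solved exactly.

**Theorem 2.** *Let $t=\lceil\kappa\rceil$. There is $c_\kappa>0$ such that, for all $I\ge1$, $\eta\in(0,1]$ and $\tau\in(0,1/32]$, some environment and some binary linear model, with $\Theta$ a ball of radius $R$, have the following property. For all large $n$, with probability at least $0.9$, every minimizer $\hat\theta^\gamma$ of $\hat{\mathcal E}^\gamma$ over $\Theta$ satisfies*

$$\hat{\mathcal E}^\gamma(\hat\theta^\gamma)\le\eta\qquad\text{and}\qquad\pi(\hat\theta^\gamma,\tau)\ge c_\kappa\,\psi\!\left(\frac\eta{\tau^t}+\frac1I\right).$$

*The center of $\Theta$ has error at most $\eta$ on every domain. If $\tau\le c_\kappa\eta^{1/t}$, then also $\mathbb E\min_\Theta\hat{\mathcal E}^\gamma\le\eta$.*

The proof is in Appendix A.3. As in Shalev-Shwartz et al. [12] and in [11], the construction has a coordinate that no training domain uses. The exponent comes from filling each domain with sparse random features, so that a shared perturbation effectively needs $t$ coincidences to cause an error.

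For non-integer $\kappa$, both theorems apply with $t=\lceil\kappa\rceil$. Fix $K$ and $\delta$. For $1/I\le\tau\le1/32$, the last term of (2) is $O(\psi(1/I))$, so the two tail bounds match. For the mean, use $\mathcal E\ge\tau\pi$ in Theorem 2, once with $\tau=\eta^{1/t}/32$ and once with $\tau=1/32$. The worst-case behavior of solutions with robust risk at most $\eta$ is therefore

$$\pi(\theta,\tau)\asymp_\kappa\psi\!\left(\frac\eta{\tau^{\lceil\kappa\rceil}}+\frac1I\right),\qquad \mathcal E(\theta)\asymp_\kappa\eta^{1/\lceil\kappa\rceil}+\frac{\ln(eI)}I.\tag{4}$$

## 3 Domain Generalization by Averaging Flat Minima

### 3.1 A baseline: the last iterate

Suppose the training domains are added one at a time. A *run* is a sequence $\theta^{(1)},\dots,\theta^{(I)}\in\Theta$ in which $\theta^{(i)}$ depends only on $S_1,\dots,S_i$ and an independent random seed. Any optimizer, warm start or replay scheme is allowed. The robust risk of the run is

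$$\bar\eta=\frac1I\sum_{i=1}^I\mathbb E\rho_i,\qquad \rho_i=\sup_{\|\Delta\|\le\gamma}\frac1I\sum_{j\le i}L_j(\theta^{(i)}+\Delta).$$

In an *RRM run*, each $\theta^{(i)}$ minimizes $\rho_i$. Then $\bar\eta\le\mathbb E\min_\Theta\hat{\mathcal E}^\gamma$. The last iterate is an RRM solution for all $I$ domains, so Theorem 2 applies to it.

### 3.2 The dense average

Now output $\bar\theta=\frac1I\sum_i\theta^{(i)}$. In place of linearity, we assume only that almost surely

$$L\Big(\frac1M\sum_{j=1}^Mv_j\Big)\le\sum_{j=1}^ML(v_j)\quad\text{for all }M\text{ and all }v_1,\dots,v_M.\tag{Q}$$

This holds whenever the loss of each sample is quasi-convex in $\theta$. In particular it holds for linear models with any number of classes.

**Theorem 3.** *Under (Q), every run satisfies, for all $\tau\in(0,1]$,*

$$\mathbb E\,\pi(\bar\theta,\tau)\le C\kappa^4\,\psi\!\left(\frac{\bar\eta}\tau+\frac1I\right),\qquad\mathbb E\,\mathcal E(\bar\theta)\le C\kappa^4\,\psi\!\left(\bar\eta+\frac1I\right).$$

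The proof is in Appendix A.4. The tail bound is that of (4) with $\tau^{\lceil\kappa\rceil}$ replaced by $\tau$.

Online-to-batch conversion [15] requires each iterate to do well on the *next* dataset. Theorem 3 uses only datasets that the iterate has already seen. Its proof uses the idea that averages over resampled data are stable, familiar from bagging [16]. Flatness turns this stability of the weights into a bound on the loss.

### 3.3 Separation on one environment

Take the environment of Theorem 2 with $\tau=\min\{c_\kappa,1/32\}\,\eta^{1/\lceil\kappa\rceil}$, and let $I\ge1/\eta$. For every $\kappa>1$ and all large $n$, every RRM run satisfies

$$\mathbb E\,\mathcal E(\theta^{(I)})=\Omega_\kappa\big(\eta^{1/\lceil\kappa\rceil}\big),\qquad\mathbb E\,\mathcal E(\bar\theta)=O_\kappa\big(\eta\ln(e/\eta)\big).$$

The last iterate has robust risk no larger than that of the average, yet its error is polynomially larger. In this model both objections of [5] have an answer: flatness does control the shift, and the same flatness gives a stronger guarantee after averaging.

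## 4 Discussion and Limitations

**Theorem 1 needs more than (Q).** Let a domain be a uniformly random set $A\subseteq\{1,\dots,5\cdot2^I\}$, with one sample of margin $r-\max_{j\in A}\theta_j$, where $\gamma<r<R$. With probability above $0.99$, some $j$ lies in no training set. Then $Re_j$ has robust risk zero and error $1/2$, much as in [11, 12]. Theorem 3 still applies to this model.

**Integer $\kappa$ is not settled.** In this case Theorem 1 gives exponent $1/(\kappa+1)$ and Theorem 2 gives $1/\kappa$.

**The lower bound is a worst case.** It uses large $n$ and a dimension up to exponential in $I$. We do not know the exponent in polynomial dimension.

**Theorem 3 does not analyze SWAD itself.** SWAD sees all domains from the start and selects its averaging window by validation. Our proof needs new domains to arrive during the run. The constants are not optimized, and the bounds are not numerically informative for benchmarks with a handful of domains.

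## 5 Concluding Remarks

For linear models and independently sampled domains, the robust risk guarantees domain generalization without a discrepancy or dimension term. For non-integer $R^2/\gamma^2$, the guarantee is exactly a power law with exponent $1/\lceil R^2/\gamma^2\rceil$, and exact RRM does no better. Averaging flat solutions as domains arrive makes the guarantee nearly linear.

## A Proof of Theorems

### A.1 Technical Lemmas

We use three classical facts.

- **Bennett [17].** Let $X$ be a sum of independent centered variables, each bounded by $u$ in absolute value, with total variance at most $v$. Then $\mathbb P(X\ge a)\le(ev/(au))^{a/u}$ for $a>0$.
- **Hoeffding [18].** Let $F$ be a symmetric vector-valued function of $N$ i.i.d. variables, and let $F_h$ be its conditional mean given $h$ of them. Then $\mathbb E\|F_h-\mathbb EF\|^2\le\frac hN\mathbb E\|F-\mathbb EF\|^2$.
- **Pinelis [19].** The average $Z$ of $q$ martingale differences in Euclidean space, each of norm at most $a$, satisfies $\mathbb P(\|Z\|\ge y)\le2e^{-qy^2/(2a^2)}$.

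**Lemma 1.** *Let $(\theta^\sigma)_{\sigma\in\Omega}$ be a finite nonempty family in a ball of radius $R$, and let $\lambda>0$. There are a point $c$ and a set $\Omega'\subseteq\Omega$ with $|\Omega'|\ge e^{-R^2/\lambda}|\Omega|$ such that $\|\theta^\sigma-c\|\le R$ on $\Omega'$, and the uniform measure $\mu$ on $\Omega'$ satisfies*

$$\mu(\langle\theta^\sigma-c,v\rangle\ge s)\le e^{-s^2/\lambda}\quad\text{for all unit }v\text{ and all }s>0.$$

*Proof.* Let $\operatorname{rad}(\Omega')$ be the radius of the smallest ball containing the points indexed by $\Omega'$. Choose a nonempty $\Omega'$ minimizing $\operatorname{rad}(\Omega')^2-\lambda\ln|\Omega'|$, and let $c$ be the center of its ball. Comparison with $\Omega$ gives $\operatorname{rad}(\Omega')^2+\lambda\ln(|\Omega|/|\Omega'|)\le R^2$, which proves the first two claims.

Let $\Omega''\subseteq\Omega'$ be the event in the display, and assume it is nonempty. Its points satisfy $\|\theta^\sigma-c-sv\|^2\le\operatorname{rad}(\Omega')^2-s^2$. Minimality of $\Omega'$ then gives $\lambda\ln(|\Omega'|/|\Omega''|)\ge s^2$. ∎

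**Lemma 2.** *Let $\nu$ be a probability measure on the ball of radius $R$ around $c$, with $\nu(\langle\theta-c,v\rangle\ge s)\le\beta$ for all unit $v$. Draw $m$ independent points from $\nu$. For any set $A$, with probability at least $(\nu(A)-\beta)_+^m$, all the points lie in $A$ and their average is within $R/\sqrt m+s$ of $c$.*

*Proof.* Let $x_l$ be the $l$-th point minus $c$, and let $U_l=x_1+\dots+x_l$. Given the past, with probability at least $(\nu(A)-\beta)_+$ the $l$-th point lies in $A$ and $\langle x_l,U_{l-1}\rangle\le s\|U_{l-1}\|$. In that case $\|U_l\|^2\le(\|U_{l-1}\|+s)^2+R^2$. If this happens at every step, induction gives $\|U_l\|\le R\sqrt l+sl$. ∎

**Lemma 3.** *Let $t\ge2$ be an integer and let $r>\sqrt{t-1}$. Let the $\xi_j$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. There is $B=B(t,r)$ such that, for every finite set $A$ and every $\|\Delta\|\le1$,*

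$$\mathbb P\Big(\sum_{j\in A}\Delta_j\xi_j\ge r\Big)\le Bp^t\sum_{j,l\in A,\ j\ne l}\Delta_j^2\Delta_l^2.$$

*Proof.* We may assume $A\ne\emptyset$. Put $a=r-\sqrt{t-1}$ and $u=a/t$. Let $j_0$ maximize $|\Delta_j|$ on $A$, and let $V=\sum_{j\in A\setminus\{j_0\}}\Delta_j^2\le1$. The double sum in the statement is at least $V^2$.

Call $j\in A$ *large* if $j=j_0$ or $|\Delta_j|>u$. Any $t-1$ terms contribute at most $\sqrt{t-1}$. So the event requires either that $t$ large indices have $\xi_j\neq0$, or that the other indices contribute at least $a$.

If $V\le u^2$, there is only one large index and the first case is impossible. Otherwise there are at most $2V/u^2$ large indices, and the first case has probability at most $(2pV/u^2)^t$. By Bennett's inequality, the second case has probability at most $(epV/(tu^2))^t\le(2pV/u^2)^t$. Since $V^t\le V^2$, we can take $B=2(2/u^2)^t$. ∎

**Lemma 4.** *Assume (Q). Let $\theta\in\Theta$ be a function of $S_1,\dots,S_b$. Put $c=\mathbb E\theta$, $M=\lceil64\kappa\rceil$ and $W=\mathbb E\sup_{\|\Delta\|\le\gamma}\sum_{j\le b}L_j(\theta+\Delta)$. Then every $v$ with $\|v-c\|\le\gamma/2$ satisfies*

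$$\mathcal E(v)\le(2M^2W+16\kappa)/b.$$

*Proof.* Permute the inputs at random before computing $\theta$. This preserves $c$ and $W$, and makes $\mathbb E[\theta\mid S_1,\dots,S_b]$ symmetric. Let $c_1=\mathbb E[\theta\mid S_1]$. Hoeffding's bound gives $\mathbb E\|c_1-c\|^2\le R^2/b$. Hence the event $T=\{\|c_1-c\|\le\gamma/4\}$ fails with probability at most $16\kappa/b$.

Let $h=\lceil b/M\rceil$, so that $h-1\le(b-1)/M$. Let $a_1,\dots,a_M$ be copies of $\theta$ that share $S_1,\dots,S_h$ and are otherwise independent, and let $\bar a$ be their average. Given $S_1$, the shared datasets contribute at most $R^2/M$ to the variance of $\bar a$, by Hoeffding's bound. The independent parts also contribute at most $R^2/M$. Thus

$$\mathbb E[\|\bar a-c_1\|^2\mid S_1]\le2R^2/M\le\gamma^2/32.$$

By Markov's inequality and the triangle inequality, the event $G=\{\|v-\bar a\|\le\gamma\}$ has $\mathbb P(G\mid S_1)\ge1/2$ on $T$.

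The points $a_l+(v-\bar a)$ average to $v$, so (Q) gives

$$\mathbb 1_G\sum_{j\le h}L_j(v)\le\sum_{l\le M}\ \sup_{\|\Delta\|\le\gamma}\sum_{j\le h}L_j(a_l+\Delta).$$

Taking expectations and using symmetry gives $h\,\mathbb E[\mathbb 1_GL_1(v)]\le MW$. Therefore $\mathbb E[\mathbb 1_TL_1(v)]\le2M^2W/b$. Adding $\mathbb P(T^c)$ completes the proof. ∎

### A.2 Proof of Theorem 1

Let $M=\lceil9/g^2\rceil$ and $s=gR/3$. Note that $g<1$, $t\ge2$ and $R/\sqrt t+gR=\gamma$.

**Claim.** *Fix an integer $k\ge1$ and $\tau,\varphi,\delta\in(0,1]$. Put $\beta=\tau/(2K)$ and*

$$H=\ln(2/\delta)+9g^{-2}\big(k\ln(64/\varphi)+\ln(1/\beta)\big).$$

*If $\varphi I\ge32H$, then with probability at least $1-\delta$, every $\theta\in\Theta$ with $I\hat{\mathcal E}^\gamma(\theta)<k\beta^t/M$ has $\pi(\theta,\tau)\le\varphi$.*

Suppose the claim fails. Steps 1–4 derive a contradiction. They use $\varphi I\ge32k$, which follows from $H\ge k$.

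**Step 1: symmetrization.** Draw $2I$ independent datasets, indexed by $u\in\{1,\dots,I\}\times\{0,1\}$, with losses $L_u$. For $\sigma\in\{0,1\}^I$, let $\mathrm{Tr}(\sigma)=\{(i,\sigma_i):i\le I\}$. Let $\Omega$ be the set of $\sigma$ for which some $\theta^\sigma\in\Theta$ satisfies

$$\sup_{\|\Delta\|\le\gamma}\sum_{u\in\mathrm{Tr}(\sigma)}L_u(\theta^\sigma+\Delta)<k\beta^t/M\tag{5}$$

and makes the set $\mathrm{Bad}(\sigma)=\{u\notin\mathrm{Tr}(\sigma):L_u(\theta^\sigma)\ge\tau\}$ have at least $\varphi I/2$ elements.

By the binomial estimate preceding (1), each $\sigma$ lies in $\Omega$ with probability at least $\delta/2$. Fix datasets for which $|\Omega|\ge2^I\delta/2$, and fix the witnesses $\theta^\sigma$.

**Step 2: localization.** Apply Lemma 1 with $\lambda$ defined by $s^2/\lambda=k\ln(64/\varphi)+\ln(1/\beta)$. We obtain $c$, $\Omega'$ and $\mu$, with $|\Omega'|\ge2^Ie^{-H}$.

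Let $q_i=\mu(\sigma_i=1)$. Subadditivity of entropy and Pinsker's inequality give $\sum_i2(q_i-1/2)^2\le H$. So at most $8H\le\varphi I/4$ indices have $q_i\notin[1/4,3/4]$. Consequently, each set $\mathrm{Bad}(\sigma')$ has at least $\varphi I/4$ elements $u$ with $\mu(u\in\mathrm{Tr}(\sigma))\ge1/4$.

**Step 3: a common set of domains.** Draw $\sigma,\sigma'$ independently from $\mu$, and let $N=|\mathrm{Tr}(\sigma)\cap\mathrm{Bad}(\sigma')|$. Step 2 gives $\mathbb EN\ge\varphi I/16$. Summing over sets $J$ of $k$ datasets and using Jensen's inequality,

$$\sum_J\mu(J\subseteq\mathrm{Tr})\,\mu(J\subseteq\mathrm{Bad})=\mathbb E\binom Nk\ge\frac{\mathbb E(N-k)_+^k}{k!}\ge\frac{(\varphi I/32)^k}{k!}.$$

There are at most $(2I)^k/k!$ sets $J$. For one of them, both factors are therefore at least $(\varphi/64)^k$. Fix this $J$.

Let $\nu^+$ and $\nu^-$ be the laws of $\theta^\sigma$ under $\mu$, conditioned on $J\subseteq\mathrm{Tr}(\sigma)$ and on $J\subseteq\mathrm{Bad}(\sigma)$ respectively. For every unit $v$,

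$$\nu^\pm(\langle\theta-c,v\rangle\ge s)\le(64/\varphi)^ke^{-s^2/\lambda}=\beta.$$

Lemma 2 thus applies to both measures, with the same center.

**Step 4: one shared perturbation.** By Lemma 2, there are $a_1,\dots,a_M$ in the support of $\nu^+$ whose average $\bar a$ is within $R/\sqrt M+s\le2gR/3$ of $c$. Fix them. Draw $b_1,\dots,b_t$ independently from $\nu^-$, with average $\bar b$. Set

$$\Delta=\bar b-\bar a,\qquad G=\{\|\bar b-c\|\le R/\sqrt t+s\}.$$

On $G$ we have $\|\Delta\|\le\gamma$, so (5) gives

$$X:=\mathbb 1_G\sum_{l\le M}\sum_{u\in J}L_u(a_l+\Delta)<k\beta^t.\tag{6}$$

Fix $u\in J$. For each sample $z$ of this dataset, let $m_z$ be the margin of $z$ that maximizes $p_z=\nu^-(m_z\le0)$. Since $L_u\ge\tau$ on the support of $\nu^-$, the average of $p_z$ over the dataset is at least $\tau/(K-1)\ge2\beta$.

By Lemma 2, with probability at least $(p_z-\beta)_+^t$, the event $G$ holds and $m_z(b_j)\le0$ for every $j$. Because $m_z$ is affine, we then have

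$$\frac1M\sum_{l\le M}m_z(a_l+\Delta)=m_z(\bar b)\le0,$$

so some $a_l+\Delta$ misclassifies $z$. Averaging over $z$ with Jensen's inequality and summing over $u\in J$ gives $\mathbb EX\ge k\beta^t$. This contradicts (6) and proves the claim.

**Step 5: all levels at once.** For $1\le k\le I$ and $j\ge0$, put

$$\varphi_{k,j}=C_1g^{-2}\big[\psi(k/I)+\ln(K2^j/\delta)/I\big].$$

Whenever $\varphi_{k,j}\le1$, apply the claim at level $2^{-j}$ with failure probability $\delta2^{-k-j-1}$. Since $\varphi_{k,j}\ge k/I$, its hypothesis holds for a large absolute constant $C_1$. The failure probabilities sum to at most $\delta$. When $\varphi_{k,j}>1$, the conclusion is trivial.

Given $\theta$ and $\tau$, choose $2^{-j}\in(\tau/2,\tau]$ and $k=1+\lfloor M(4K/\tau)^tI\hat{\mathcal E}^\gamma(\theta)\rfloor$. Let $x$ be the argument of $\psi$ in (2). Then $k/I\le Mx$, so $\psi(k/I)\le M\psi(x)$, and $M\le10g^{-2}$. If $k>I$, this makes (2) trivial. Otherwise $\pi(\theta,\tau)\le\pi(\theta,2^{-j})\le\varphi_{k,j}$, which gives (2).

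Finally, $\mathcal E(\theta)=\int_0^1\pi(\theta,\tau)\,d\tau$. The function $\psi$ is subadditive, and for $t\ge2$,

$$\int_0^\infty\psi\big((\tau_0/\tau)^t\big)\,d\tau=\tau_0\Big(1+\frac1{t-1}+\frac t{(t-1)^2}\Big)\le4\tau_0.$$

Taking $\tau_0=4K\hat{\mathcal E}^\gamma(\theta)^{1/t}$ gives (3). ∎

### A.3 Proof of Theorem 2

Rescale so that $\gamma=1$ and $R=\sqrt\kappa$. Fix $r\in(\sqrt{t-1},R)$ depending only on $\kappa$, and take $B$ from Lemma 3. Set

$$w=\frac\eta4,\qquad p=32\tau,\qquad k=\min\Big\{I,\ 1+\Big\lfloor\frac{wI}{2Bp^t}\Big\rfloor\Big\},$$

$$y=\frac kI,\qquad\varphi=\frac{\psi(y)}{100},\qquad d=\lceil5e^{2\varphi I}\rceil.$$

**Construction.** Let $\Theta$ be the ball of radius $R$ around $0$, with coordinates $\theta_0,\dots,\theta_d$. A domain is given by a set $A\subseteq\{1,\dots,d\}$ of *active* coordinates, which contains each $j$ independently with probability $\varphi$. Every affine function is the margin of some labeled input, so we describe samples by their margins. The $\xi_j$ are as in Lemma 3 and are drawn afresh for each sample.

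| Type | Probability | Margin |
|---|---|---|
| main | $1-3w$ | $r-\sum_{j\in A}\xi_j\theta_j$ |
| floor $\pm$ | $w$ each | $1\mp\theta_0$ |
| tie-breaker $j$, for $1\le j\le d$ | $w/d$ each | $\theta_j-r$ |

The center $\theta=0$ has error $w$ on every domain.

**The training domains.** Since $(1-\varphi)^I\ge e^{-2\varphi I}$, some $j^*\ge1$ is inactive in all training domains, except with probability $e^{-5}$.

Write $\ell=\ln(e/y)$, so that $\varphi I=k\ell/100$ and $d\le6e^{k\ell/50}$. The probability that some two coordinates are both active in at least $k$ training domains is at most

$$d^2\binom Ik\varphi^{2k}\le d^2\Big(\frac{e\varphi^2}y\Big)^k\le36\big(10^{-4}\ell^2e^{2-0.96\ell}\big)^k<0.02.$$

Exclude both failures. By Lemma 3, any parameter of norm at most $1$ misclassifies main samples of probability at most $Bp^t(k-1)/I\le w/2$, averaged over the training domains.

There are finitely many possible samples. So for large $n$, with conditional probability at least $0.95$, the pooled training data have the following properties:

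- The floor frequencies $w_+$ and $w_-$ lie in $(3w/4,5w/4)$.
- Every tie-breaker occurs, and their total frequency $V$ is at most $5w/4$.
- For any parameter of norm at most $1$, the misclassified main samples have frequency at most $3w/4$.

All these events hold together with probability above $0.9$. By symmetry, assume $w_+\le w_-$.

**Every minimizer has a large coordinate.** Suppose $\theta_j\le r$ for all $j\ge1$. Moving $\theta_0$ one unit away from zero misclassifies one floor type, and all tie-breakers remain misclassified. Hence $\hat{\mathcal E}^\gamma(\theta)\ge w_++V$.

Now take $\theta^*=\zeta e_0+\sqrt{R^2-\zeta^2}\,e_{j^*}$ with $\zeta>0$ small, and let $\|\Delta\|\le1$. At $\theta^*+\Delta$, the floor $-$ samples are classified correctly, and the main training samples have the same margins as at $\Delta$. There are two cases.

- If floor $+$ is classified correctly, the loss is at most $3w/4+V<w_++V$.
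- Otherwise $\Delta_0\ge1-\zeta$, so the rest of $\Delta$ has norm at most $\sqrt{2\zeta}$. For small $\zeta$, all main samples and tie-breaker $j^*$ are then classified correctly. The loss is again below $w_++V$.

The training loss takes finitely many values. So minimizers exist, and $\hat{\mathcal E}^\gamma(\theta^*)<w_++V\le\eta$. Every minimizer therefore has robust risk at most $\eta$ and has $\theta_j>r$ for some $j\ge1$.

**Error on unseen domains.** This $j$ is active in a new domain with probability $\varphi$. A main sample of that domain is misclassified if $\xi_j=1$ and the remaining sum is nonnegative. The remaining sum is symmetric and independent of $\xi_j$, so the error on the domain is at least $(1-3w)p/4\ge2\tau$. By (1),

$$\pi(\hat\theta^\gamma,\tau)\ge\varphi/2=\psi(y)/200.$$

We have $y\ge c\min\{1,\eta/\tau^t+1/I\}$ for some $c\in(0,1]$ depending only on $\kappa$. Since $\psi(cx)\ge c\psi(x)$, the tail bound follows.

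Finally, choose $c_\kappa$ small enough that $\tau\le c_\kappa\eta^{1/t}$ implies $Bp^t\le w/2$. By Lemma 3, every parameter of norm at most $1$ then has error at most $w/2+w+w$ on every domain. The supports are finite, so $\mathbb E\hat{\mathcal E}^\gamma(0)\le4w=\eta$ for large $n$. ∎

### A.4 Proof of Theorem 3

We first bound the mean. Let $x=\bar\eta+1/I$, and assume $x\le1$, since otherwise there is nothing to prove. Put $\Lambda=2048\kappa\ln(e/x)$. If $\Lambda>I$, then $\kappa\psi(x)>1/2048$ and the bound is again trivial. Otherwise set

$$b=\lfloor I/\Lambda\rfloor\ge\frac I{2\Lambda},\qquad q=\lfloor I/b\rfloor-1\ge\frac\Lambda2,\qquad M=\lceil64\kappa\rceil.$$

Let $\mathcal J$ consist of the last $qb$ indices. It omits at least $b$ and fewer than $2b$ indices. Hence $|\mathcal J|\ge I/2$, and the average $\tilde\theta$ of the iterates in $\mathcal J$ satisfies $\|\bar\theta-\tilde\theta\|\le4Rb/I\le\gamma/8$.

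**Conditional means generalize.** Let $\mathcal F_i$ be generated by the seed and $S_1,\dots,S_i$. For $i\in\mathcal J$, put $c_i=\mathbb E[\theta^{(i)}\mid\mathcal F_{i-b}]$. Given $\mathcal F_{i-b}$, the iterate $\theta^{(i)}$ is a function of $b$ fresh datasets. Lemma 4 gives

$$\sup_{\|v-c_i\|\le\gamma/2}\mathcal E(v)\le Y_i:=\frac{2M^2I\,\mathbb E[\rho_i\mid\mathcal F_{i-b}]+16\kappa}b.\tag{7}$$

Let $\bar c$ and $\bar Y$ be the averages of $c_i$ and $Y_i$ over $\mathcal J$. Then $\mathbb E\bar Y\le(4M^2I\bar\eta+16\kappa)/b\le8\Lambda M^2x$.

**The dense average is close to $\bar c$.** Along each residue class modulo $b$ in $\mathcal J$, the vectors $\theta^{(i)}-c_i$ are $q$ martingale differences of norm at most $2R$. By Pinelis's inequality, their average $Z$ satisfies $\mathbb P(\|Z\|\ge y)\le2e^{-\Lambda y^2/(16R^2)}$. Integrating the tail gives

$$\mathbb E\exp\big(\Lambda\|Z\|^2/(32R^2)\big)\le3.$$

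By convexity, the same holds for $\tilde\theta-\bar c$, which is the average of $Z$ over the $b$ classes. By Markov's inequality, $\|\tilde\theta-\bar c\|\le\gamma/8$ except with probability $3e^{-\Lambda/(2048\kappa)}=3x/e$. Outside this exceptional event, $\|\bar\theta-\bar c\|\le\gamma/4$.

**Passing to the average.** Fix an outcome with $\|\bar\theta-\bar c\|\le\gamma/4$. Draw $i_1,\dots,i_M$ independently and uniformly from $\mathcal J$, and let $\hat c$ be the average of the $c_{i_l}$. Since $\mathbb E\|\hat c-\bar c\|^2\le R^2/M\le\gamma^2/64$, we have $\|\bar\theta-\hat c\|\le\gamma/2$ with probability at least $3/4$.

In that case, each point $c_{i_l}+\bar\theta-\hat c$ is covered by (7), and these points average to $\bar\theta$. By (Q), $\mathcal E(\bar\theta)\le\sum_lY_{i_l}$. Averaging over the indices gives $\mathcal E(\bar\theta)\le\frac43M\bar Y$. Therefore

$$\mathbb E\,\mathcal E(\bar\theta)\le\tfrac{32}3\Lambda M^3x+3x/e\le C\kappa^4\psi(x).$$

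**The tail.** This argument, including Lemma 4, used only that the dataset losses are i.i.d., take values in $[0,1]$, and satisfy (Q). The losses $\min\{1,L_i/\tau\}$ have the same properties. For them the robust risk of the run is at most $\bar\eta/\tau$, and the mean loss of any $\theta$ is at least $\pi(\theta,\tau)$. Applying the mean bound to these losses proves the tail bound. ∎
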